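# Dither computing with time-varying operands: the optimal error for multiplying two pulse streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dither computing multiplies two fixed numbers with one AND gate and $N$ pulses, with mean squared error (MSE) $O(1/N^2)$. For a single bandlimited signal read through a low-pass filter, sigma-delta modulation is more accurate than any power of $1/N$. We determine how much of this accuracy can survive the AND gate. The operands are bounded away from $0$ and $1$, and are either bandlimited or held constant for $N$ pulses at a time. They are encoded separately, and the output is read through a fixed smooth low-pass filter. We show that every such scheme, even a noncausal one with shared randomness, has worst-case MSE $\Omega(\log^2N/N^3)$. For $N$ a power of two, we construct a hybrid deterministic-stochastic scheme that attains this order. Randomness is necessary, since all deterministic schemes have worst-case MSE $\Omega(1/N^2)$. Up to logarithmic factors, the same rates are optimal for every fixed memoryless circuit that depends on at least two inputs.

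## I. Introduction

In stochastic computing [1], [2], a number is carried by the density of a pulse stream, and one AND gate multiplies two numbers. With $N$ independent pulses the MSE is of order $1/N$. Deterministic variants [3] remove the variance at the cost of a bias. Wu [4] combined the two approaches into dither computing, which is unbiased and has MSE $O(1/N^2)$. Ref. [4] also shows that this order is optimal when the result is obtained by counting $N$ pulses.

In signal processing the operands change with time [5], and the counter is replaced by a low-pass filter. The counting bound then no longer applies. For one bandlimited signal, sigma-delta modulation achieves error $O(N^{-r})$ for every $r$ at oversampling ratio $N$ [6], and exponentially small error at small amplitudes [7]. It does so by moving the quantization noise to high frequencies. However, when two such streams are multiplied, their high-frequency noises mix and return to the signal band. Preserving noise shaping under arithmetic is a recurring problem in bitstream processing; see Ref. [8] for a review. Accurate multipliers have been built by giving the multiplier memory [9], or by computing a correction from both operands [10].

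This paper asks what the plain gate can achieve when each encoder sees only its own operand but is otherwise unrestricted. For operands bounded away from $0$ and $1$, a fixed smooth low-pass filter, and $N$ a power of two, the optimal worst-case MSE is
$$\Theta\!\left(\frac{\log^2N}{N^3}\right).$$
Thus no choice of modulators lets an AND gate gain more than 9 dB per octave of oversampling asymptotically. Stochastic computing, the best deterministic schemes and the best hybrid schemes have MSE exponents $1$, $2$ and $3$ respectively. For time-varying operands, the hybrid approach of Ref. [4] is therefore polynomially better than both approaches that it combines.

We know of no earlier bound of this kind for arbitrary encoders. The rate-distortion bounds for quantized matrix products in Ref. [11] allow a general decoder and decay exponentially in the number of bits. The nuclear norm bound of Ref. [12] concerns independent rounding errors. Our lower bounds use factorization norms as in communication complexity [13], a matrix version of an inequality for shift invariant spaces [14], and the rank bound for entrywise polynomials [15]. The construction starts from classical dither [16] and weighted binary pulse generation [17]. Its main additional idea is to store a fraction of a pulse in the width of a pulse train, and to let that width shrink very slowly.

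## II. Representation of signals via sequences

Pulses occur at the times $t_n=(n+\frac12)/N$, $n\in\mathbb Z$. The intervals $[k,k+1)$, $k\in\mathbb Z$, are called *frames*. We write $\hat\varphi(\xi)=\int\varphi(t)e^{-2\pi i\xi t}dt$.

Fix $d\ge2$ and $0<\alpha<\frac12$. The operands are functions $x_1,\dots,x_d:\mathbb R\to[\alpha,1-\alpha]$. All results hold for each of the following two classes:

1. *held* operands, which are constant on each frame;
2. *bandlimited* operands, which are continuous with spectrum in $[-\frac12,\frac12]$.

A *scheme* consists of $d$ measurable encoders. Encoder $j$ receives the whole function $x_j$ and a random seed, and outputs bits $X_{j,n}\in\{0,1\}$. The seed may be shared and is independent of the operands. A scheme without a seed is *deterministic*.

A *circuit* is a function $F:\{0,1\}^d\to\{0,1\}$, which we identify with its multilinear extension. Its output and its ideal output are
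$$Z_n=F(X_{1,n},\dots,X_{d,n}),\qquad z(t)=F(x_1(t),\dots,x_d(t)).$$
For the AND gate, $z=x_1x_2$.

A *filter* is a real function $\varphi$ with $\int\varphi=1$ and $\varphi(t)=O((1+|t|)^{-3})$. We call it *low-pass* if it is a Schwartz function and $\hat\varphi$ has compact support. The error and the worst-case MSE are
$$\varepsilon(t)=\frac1N\sum_n\big(Z_n-z(t_n)\big)\varphi(t-t_n),\qquad L=\sup_{x_1,\dots,x_d}\ \sup_t\ E\big(\varepsilon(t)^2\big).$$

The counter of Ref. [4] is the filter $1_{[0,1)}$, which is not low-pass in this sense. Suppose instead that the operands are bandlimited and $\varphi$ is low-pass with $\hat\varphi=1$ on $[-\frac d2,\frac d2]$. For large $N$ the sampling theorem gives $\varepsilon(t)=\frac1N\sum_nZ_n\varphi(t-t_n)-z(t)$. This is the usual reconstruction error of sigma-delta theory.

Throughout, $N$ is sufficiently large. Constants may depend on $d$, $\alpha$ and $\varphi$, but not on $N$ or on the scheme.

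**Theorem II.1.** *Let $\varphi$ be any filter, and let $F$ depend on at least two inputs. Every scheme has $L=\Omega(\log^2N/N^3)$.*

**Theorem II.2.** *Under the same assumptions, every deterministic scheme has $L=\Omega(1/N^2)$.*

**Theorem II.3.** *Let $\varphi$ be low-pass and let $N$ be a power of two. There is a scheme, with independent seeds for the $d$ encoders, such that every circuit with $d$ inputs has*
$$L=O\big((\log N)^{2d-2}/N^3\big).$$
*Moreover, $|\varepsilon(t)|=O((\log N)^{d-1}/N)$ for all operands, times and values of the seeds.*

Taking $F=X_j$ in Theorem II.3 shows that each stream also represents its own operand. Fixing the seeds gives a deterministic scheme. Stochastic computing has independent pulses with $P(Z_n=1)=z(t_n)$, and hence $L=\Theta(1/N)$ for a low-pass filter. Table I collects these rates.

| | Stochastic computing | Best deterministic scheme | Best scheme |
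|---|---|---|---|
| Multiplication, $d=2$ | $\Theta(1/N)$ | $\Omega(1/N^2)$, $O(\log^2N/N^2)$ | $\Theta(\log^2N/N^3)$ |
| Fixed circuit depending on at least two inputs | $\Theta(1/N)$ | $N^{-2+o(1)}$ | $N^{-3+o(1)}$ |

*Table I. Worst-case MSE for a fixed low-pass filter and $N$ a power of two.*

## III. Multiplication of signals: lower bounds

Over a long time window the ideal output adds up to a dot product, whereas the actual output adds up to an integer. We show that the difference must be large in a suitable norm, and that the filter cannot remove it.

### A. Test operands

An affine function that depends on two or more bits takes at least three values, so $F$ is not affine. After renumbering, we can therefore fix constant operands $x_3,\dots,x_d$ such that the coefficient $\kappa$ of $x_1x_2$ in $z$ is nonzero.

For held operands, let $D=1$ and $\psi=1_{[0,1)}$. For bandlimited operands, let $D=2$ and let $\psi$ be a real Schwartz function with spectrum in $[-\frac12,\frac12]$ whose translates by $2\mathbb Z$ are orthonormal. A root raised cosine pulse with smooth roll-off will do.

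Let $\mathbf a,\mathbf b$ be independent and uniform in $[-\frac12,\frac12]^q$, and set
$$x_1(t)=\tfrac12+\gamma\sum_{l\in\mathbb Z}a_{l\bmod q}\,\psi(t-lD),\qquad x_2(t)=\tfrac12+\gamma\sum_{l\in\mathbb Z}b_{l\bmod q}\,\psi(t-lD).$$
The constant $\gamma>0$ is chosen, independently of $q$, to keep the values in $[\alpha,1-\alpha]$. Put $R=qDN$. Then
$$\sum_{0\le n<R}\big(x_1(t_n)-\tfrac12\big)\big(x_2(t_n)-\tfrac12\big)=N\gamma^2\langle\mathbf a,\mathbf b\rangle.\tag{1}$$
Indeed, the summand is sampled from a step function or from a trigonometric polynomial with frequencies at most $1$. The sum thus equals $N$ times the integral over one period, and orthonormality gives (1).

Fix the seed and regard $e_n=Z_n-z(t_n)$ as a kernel in $(\mathbf a,\mathbf b)$. It has rank at most $4$, since $Z_n$ is affine in $X_{1,n}$ and $z(t_n)$ is affine in $x_1(t_n)$. For a kernel, $\|\cdot\|_2$ denotes the root mean square. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values of the corresponding integral operator. Recall that $\|\cdot\|_*\le\sqrt{\mathrm{rank}}\,\|\cdot\|_2$. Define
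$$G(\xi)=\sum_{0\le n<R}e_ne^{-2\pi i\xi t_n},\qquad\Phi=G(0),\qquad\Lambda=\kappa\gamma^2N.$$

By (1), $\Phi$ is the sum of an integer-valued kernel, a function of $\mathbf a$, a function of $\mathbf b$, and $-\Lambda\langle\mathbf a,\mathbf b\rangle$. Plancherel's theorem in $\mathbb R^q$ therefore gives
$$\big|E\big(e^{2\pi i\Phi}u(\mathbf a)v(\mathbf b)\big)\big|\le|\Lambda|^{-q/2}\|u\|_2\|v\|_2\tag{2}$$
for all square integrable $u$ and $v$.

Finally, let $\varepsilon_q(t)=\frac1N\sum_{0\le n<R}e_n\varphi(t-t_n)$, so that $\hat\varepsilon_q=\hat\varphi\,G/N$. Since $|e_n|\le1$, the decay of $\varphi$ gives $\varepsilon=O(1)$ and
$$\big|\varepsilon_q(t)-\varepsilon(t)1_{[0,qD]}(t)\big|=O\big((1+\mathrm{dist}(t,\{0,qD\}))^{-2}\big).\tag{3}$$

### B. Deterministic schemes

*Proof of Theorem II.2:* Take $q=N^2$. We have $|\varepsilon|\le\sqrt L$ everywhere and $\Phi=N\int\varepsilon_q$. By (3),
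$$|\Phi|\le H:=N\big(qD\sqrt L+C\big)$$
for a constant $C\ge1$.

Let $p$ be the Taylor polynomial of $e^{2\pi iu}$ of degree $m=\lceil20H\rceil$. On $[-H,H]$ its error is at most $(2\pi eH/(m+1))^{m+1}\le\frac12$. The kernel $p(\Phi)$, formed pointwise, is thus bounded by $\frac32$. Expanding the powers of $\Phi$ shows that its rank is at most $(4R+1)^m$. Applying (2) to its singular value decomposition gives
$$\tfrac12\le\Big|E\Big(e^{2\pi i\Phi}\,\overline{p(\Phi)}\Big)\Big|\le\tfrac32(4R+1)^{m/2}|\Lambda|^{-q/2}.$$
As $R=DN^3$ and $|\Lambda|=\Theta(N)$, this forces $m\ge q/4$ for large $N$. Hence $H\ge q/84$, that is, $DN\sqrt L+C/N\ge\frac1{84}$. $\Box$

### C. Arbitrary schemes

With randomness we control only the mean square of $\Phi$, and polynomial approximation is no longer available. Two lemmas take its place.

**Lemma III.1.** *A real square integrable kernel $\Phi$ of finite rank that satisfies (2) has $\|\Phi\|_*\ge\frac q{4\pi}\ln|\Lambda|$.*

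*Proof:* The singular value decomposition gives $\Phi=\langle U(\mathbf a),V(\mathbf b)\rangle$ for real vectors $U,V$ with $E|U|^2=E|V|^2=\|\Phi\|_*$. For each multi-index $\nu$, put
$$u_\nu=e^{-\pi|U|^2}\frac{(2\pi)^{|\nu|/2}U^\nu}{\sqrt{\nu!}},\qquad v_\nu=(-i)^{|\nu|}e^{-\pi|V|^2}\frac{(2\pi)^{|\nu|/2}V^\nu}{\sqrt{\nu!}}.$$
The exponential series gives, pointwise,
$$\sum_\nu|u_\nu|^2=\sum_\nu|v_\nu|^2=1,\qquad\sum_\nu u_\nu v_\nu=e^{-\pi|U|^2-\pi|V|^2}e^{-2\pi i\Phi}.$$
By Jensen's inequality, (2) and the Cauchy–Schwarz inequality,
$$e^{-2\pi\|\Phi\|_*}\le E\big(e^{-\pi|U|^2-\pi|V|^2}\big)=\sum_\nu E\big(e^{2\pi i\Phi}u_\nu v_\nu\big)\le|\Lambda|^{-q/2}.\qquad\Box$$

The next lemma shows that a large nuclear norm at frequency $0$ forces energy into the surrounding band. Its scalar case is of the type studied in Ref. [14].

**Lemma III.2.** *Let $G(\xi)=\sum_{m=1}^re^{-2\pi i\xi\tau_m}u_m\otimes v_m$, with real $\tau_m$ and square integrable $u_m,v_m$. For every $B>0$,*
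$$\|G(0)\|_*^2\le\frac rB\int_{-B}^B\|G(\xi)\|_2^2\,d\xi.$$

*Proof:* Consider the span of the $r$ vector-valued functions $\xi\mapsto e^{-2\pi i\xi\tau_m}v_m$ on $[0,B]$. Let $\{p_j\}$ be an orthonormal basis of this span for the inner product $\int_0^B\langle\cdot,\cdot\rangle d\xi$. Since $\int_0^B\sum_j\|p_j(\xi)\|_2^2d\xi\le r$, some $s\in[0,B]$ satisfies $\sum_j\|p_j(s)\|_2^2\le r/B$.

Translation only multiplies each exponential by a scalar. Hence there are functions $c_j$ with $G(\xi-s)=\sum_jc_j\otimes p_j(\xi)$ on $[0,B]$. Orthonormality gives
$$\sum_j\|c_j\|_2^2=\int_0^B\|G(\xi-s)\|_2^2\,d\xi\le\int_{-B}^B\|G(\xi)\|_2^2\,d\xi.$$
Setting $\xi=s$ gives $\|G(0)\|_*\le\sum_j\|c_j\|_2\|p_j(s)\|_2$. The Cauchy–Schwarz inequality finishes the proof. $\Box$

*Proof of Theorem II.1:* Choose $B>0$ with $|\hat\varphi|\ge\frac12$ on $[-B,B]$. For each seed, (3), Plancherel's theorem and the two lemmas with $r=4R$ give
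$$E_{\mathbf a,\mathbf b}\int_0^{qD}\varepsilon^2\,dt+O(1)\ \ge\ \frac1{4N^2}\int_{-B}^B\|G(\xi)\|_2^2\,d\xi\ \ge\ \frac B{16N^2R}\Big(\frac{q\ln|\Lambda|}{4\pi}\Big)^2.$$
Average over the seed, divide by $qD$ and let $q\to\infty$. This yields
$$L\ge\frac{B\,\ln^2(|\kappa|\gamma^2N)}{256\pi^2D^2N^3}.\qquad\Box$$

For multiplication of held operands, the same bound holds for the time-averaged MSE when all operand values are independent and uniform on $[\alpha,1-\alpha]$. This is the analogue of the expected MSE of Ref. [4]. To see it, take $\gamma=1-2\alpha$ and treat the values outside the first $q$ frames as part of the seed.

The bound also holds for filters $\varphi_N$ that vary with $N$, provided that $\hat\varphi_N=1$ on a fixed band around $0$. Choose a fixed low-pass $\varphi$ with spectrum in that band. Then $\varphi*\varphi_N=\varphi$, so the MSE for $\varphi$ is at most $\|\varphi\|_1^2$ times the MSE for $\varphi_N$.

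## IV. Dither computing for signals

This section proves Theorem II.3. We expand each product of operands into products of dithered digits. The more significant digit products need a whole number of pulses per frame, and their errors can be corrected locally. The others need a fraction of a pulse. Their errors cannot be removed, but they can be spread over many frames, and dither makes them add incoherently.

### A. Reduction to one sample per frame

We use the bipolar variables $y_j=2x_j-1$ and $Y_{j,n}=2X_{j,n}-1$. For $S\subseteq\{1,\dots,d\}$, write $y^S=\prod_{j\in S}y_j$ and $Y_n^S=\prod_{j\in S}Y_{j,n}$. Every circuit is a linear combination of these products with coefficients in $[-1,1]$. It therefore suffices to bound, for each nonempty $S$,
$$\varepsilon_S(t)=\frac1N\sum_n\big(Y_n^S-y^S(t_n)\big)\varphi(t-t_n).$$

Fix a power of two $h\le2\alpha/3$, and put
$$J=\lceil(1-2\alpha)/h\rceil,\qquad Q=h^{-d}.$$
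Then $(J+2)h\le1$. Also fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

Write $y_k^S=y^S(k+\frac12)$. We claim that we may assume
$$\frac1N\sum_ny^S(t_n)\varphi(t-t_n)=\sum_ky_k^S\,(\varphi*\chi)(t-k)+O(N^{-2}),\tag{4}$$
where $\chi=1_{[0,1)}+\beta$ and $\beta$ is a fixed real Schwartz function with
$$\int\beta=0,\qquad\sup_t\sum_{l\in\mathbb Z}|\beta(t+l)|\le\frac1{2^{d+3}Q}.\tag{5}$$

For held operands, take $\beta=0$ and apply the midpoint rule.

For bandlimited operands, first shorten the unit of time by a fixed power of two. This changes $N$ by a constant factor. It places the spectra of $\varphi$ and of all $y^S$ in $[-\eta,\eta]$, with $\eta$ as small as we wish. By Poisson summation, both the left side of (4) and $\sum_ky_k^S\varphi(t-k-\frac12)$ then equal $(\varphi*y^S)(t)$. Define
$$\hat\beta(\xi)=e^{-\pi i\xi}\Big(1-\frac{\sin\pi\xi}{\pi\xi}\Big)\zeta(\xi/\eta).$$
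Then $\varphi*\chi=\varphi(\cdot-\frac12)$, which gives (4). Two integrations by parts give $\beta(t+\frac12)=O(\eta^3(1+\eta|t|)^{-2})$. The supremum in (5) is thus $O(\eta^2)$, and (5) holds for small $\eta$.

### B. Dithered digits

For each operand and frame, draw an independent $U$ uniform on $[0,1)$. The sample $y$ of that operand in that frame satisfies
$$y=h\lfloor y/h+U\rfloor+h\big(\{y/h+U\}-\tfrac12\big)-h\big(U-\tfrac12\big),$$
where $\{\cdot\}$ is the fractional part.

The first summand is a stochastic rounding of $y$. Since $|\lfloor y/h+U\rfloor|\le J$, it is $h/2$ times a sum of $2J$ signs. We call these the *coarse digits*.

Each of the other two summands is uniformly distributed. By binary expansion, it has the form $\sum_{l\ge1}h2^{-l-1}s_l$ with independent fair signs $s_l$. We keep the indices $l\le2\log_2N$ and obtain two *families of fine digits*. Independence is asserted only within each family. Each coarse digit is regarded as a family by itself.

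Thus, with weights $w_i$ that are powers of two and signs $s_{j,k,i}$,
$$y_j(k+\tfrac12)=\sum_iw_is_{j,k,i}+O(N^{-2}).$$
The weights sum to $(J+1)h-hN^{-2}$. To bring the total to $1$, we add *null digits*, which carry no sign. There are $1/h-J-1\ge1$ of weight $h$ and one of weight $hN^{-2}$.

A *type* is a $d$-tuple of digits, with null digits allowed. There are $P=O((\log N)^d)$ types. A *term* $a$ of $S$ chooses a non-null digit $i_j$ for each $j\in S$. Over all nonempty $S$ there are at most $P$ terms. The weight of a type or term is the product of its digit weights. The sign of a term in frame $k$ is $s_{k,a}=\prod_{j\in S}s_{j,k,i_j}$. If $A_S$ is the set of terms of $S$, then
$$y_k^S=\sum_{a\in A_S}w_as_{k,a}+O(N^{-2}),\qquad\sum_{a\in A_S}w_a\le1.\tag{6}$$

Put $M=N/2^{d+1}$, $W_a=Mw_a$ and $f_a=W_a-\lfloor W_a\rfloor$. Since $W_a$ is a power of two, $f_a=0$ unless $W_a<1$. In the latter case we call $a$ *fractional*. For large $N$, every fractional term contains a fine digit.

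Only $O(1)$ digits have any given weight. Hence only $O((\log N)^{d-1})$ terms have any given weight, and summing a geometric series gives
$$\sum_af_a=O\big((\log N)^{d-1}\big).\tag{7}$$

### C. Blocks of pulses

Group the pulses into blocks of length $2^{d+1}$. There are $M$ blocks per frame, and block $b$ has center $c_b=(b+\frac12)/M$.

For $v\in\mathbb F_2^d$, let $\omega_v$ be the Walsh sequence $((-1)^{v\cdot u})_{u\in\mathbb F_2^d}$ followed by its reversal. Then $\omega_v\omega_{v'}=\omega_{v+v'}$. The mean of $\omega_v$ is $1$ if $v=0$ and is $0$ otherwise.

In every block, each encoder will emit one of the sequences $\pm\omega_v$. All products are then symmetric about the center of the block. If $\bar Y_b^S$ is the mean of $Y_n^S$ over block $b$, Taylor expansion about the centers gives
$$\frac1N\sum_nY_n^S\varphi(t-t_n)=\frac1M\sum_b\bar Y_b^S\varphi(t-c_b)+O(N^{-2}).\tag{8}$$

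Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb F_2^d$. We use two kinds of blocks.

1. In a *regular block* of type $(i_1,\dots,i_d)$ in frame $k$, encoder $j$ emits $\omega_{\mathbf e_j}$ if $i_j$ is null, and $s_{j,k,i_j}\omega_0$ otherwise. If the type restricts on $S$ to a term $a$, then $\bar Y_b^S=s_{k,a}$. Otherwise $\bar Y_b^S=0$.

2. A *correcting block* has a label $(k,a,\pm)$ with $a\in A_S$. Let $j_0=\min S$. Put $v_j=\mathbf e_j$ for $j\ne j_0$, and $v_{j_0}=\sum_{j\in S\setminus\{j_0\}}\mathbf e_j$. Encoder $j$ emits $\omega_{v_j}$, multiplied by $s_{j,k,i_j}$ if $j\in S$, and also by the sign of the label if $j=j_0$. The only nonempty set on which the $v_j$ sum to zero is $S$. Hence $\bar Y_b^S=\pm s_{k,a}$, and the means for all other nonempty sets vanish.

In both cases each encoder uses only its own digits.

The type weights are powers of two that sum to $1$. We can therefore partition $\mathbb Z$ into residue classes, one for each type, with density equal to its weight. To do so, choose the classes greedily in order of increasing modulus. Give each block $0\le b<M$ the type of its class, and repeat this layout in every frame.

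Fix one type that consists of null digits of weight $h$. Its blocks form a residue class modulo $Q$ and contribute $0$ to the sum on the right of (8) for every $S$. They are thus free to be used as correcting blocks. Inside this class choose three residue classes $\mathcal C_1,\mathcal C_2,\mathcal C_3$ modulo $4Q$.

We will give each term $a$ finitely many *ticks* $(b,\pm)$, with $b\in\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$. A tick means that, for every $k$, block $b+kM$ is the correcting block $(k,a,\pm)$. This is consistent as long as all ticks of all terms are distinct modulo $M$.

Define the signed measure
$$\rho_a=\sum_{\substack{0\le b<M\\ \text{type of }b\text{ extends }a}}\delta_{c_b}\ +\sum_{\text{ticks }(b,\pm)\text{ of }a}\pm\delta_{c_b}\ -\ W_a\chi(t)\,dt,$$
and put $r_a=\varphi*\rho_a$. By (4), (6) and (8),
$$\varepsilon_S(t)=\frac1M\sum_k\sum_{a\in A_S}s_{k,a}\,r_a(t-k)+O(N^{-2}).\tag{9}$$

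It remains to choose the ticks. The following lemma resolves collisions between them.

**Lemma IV.1.** *Let $1\le\Delta\le M/(8Q)$. Suppose that a finite multiset of real points, reduced modulo $1$, has at most $M|A|/(8Q)+\Delta$ points in every arc $A$. Then the points can be moved, each by at most $4Q\Delta/M$, to centers of blocks of a prescribed class $\mathcal C_i$ that are distinct modulo $M$.*

*Proof:* On the circle the available centers have spacing $4Q/M$. Take any subset of the points, and form the union of the closed arcs of radius $4Q\Delta/M$ around them.

If the union is the whole circle, it contains $M/(4Q)\ge M/(8Q)+\Delta$ centers. Otherwise each component is an arc $A$ containing its points, extended by one radius at both ends. Such a component contains at least $M|A|/(4Q)+2\Delta-1$ centers. In both cases there are at least as many centers as points, so Hall's theorem applies. $\Box$

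### D. Choice of the ticks

Put $T=\lceil M^{1/100}\rceil$ and $\zeta_T(t)=\zeta(t/T)$. We use the three classes in turn.

*1) Ticks that represent $\beta$.* Let $\beta_\pm$ be the positive and negative parts of $\beta$. For each term, put a point of sign $\pm$ at every time $t\in[-T,T]$ at which $W_a\int_{-T}^t\beta_\pm$ first reaches a positive integer.

We have $\sum_aW_a\le2^dM$. By (5), an arc $A$ therefore receives at most $M|A|/(8Q)+O(PT)$ points modulo $1$. Lemma IV.1 turns these points into ticks in $\mathcal C_1$, moving each by $O(PT/M)$.

Only $O(PT)$ points move across any given time. Hence, for every $t$, the signed number of these ticks of $a$ up to time $t$ is $W_a\int_{-\infty}^t\beta+O(PT)$.

*2) Ticks that store a fraction.* Fix a power of two $K\ge1$ with $\operatorname{supp}\hat\varphi\subset(-K,K)$. Divide the fractional terms into groups with $\sum f_a\le1$ in each group. After merging groups whose sums are at most $\frac12$, there are at most $1+2\sum_af_a$ groups.

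By (7), there is a power of two $\sigma=O((\log N)^{d-1})$ such that each group can be given its own residue class modulo $\sigma$ inside $\mathcal C_2$. Put
$$\theta=K\sigma/M,\qquad\ell_a=\lfloor f_a/(2\theta)\rfloor.$$
Each such class has $1/\theta$ members in $[0,M/K)$. Each term $a$ of the group can thus be given $2\ell_a$ consecutive members $u_1<\dots<u_{2\ell_a}$ of its own. Its ticks are
$$\big((m-1)M/K+u_m,\ +\big),\qquad\big((m-1)M/K+u_{2\ell_a+1-m},\ -\big),\qquad1\le m\le\ell_a.$$
All these ticks are distinct even modulo $M/K$. Since there are at most $\sigma$ groups, $\sum_a\ell_a\le\sigma/(2\theta)\le M$.

Let $g_a(t)\in\{0,1\}$ be the signed number of these ticks of $a$ up to time $t$. Call $[(m-1)/K,m/K)$ the $m$-th *period*. On this period, for $m\ge1$, $g_a$ is the indicator of a possibly empty interval and has mean
$$f_{a,m}=\max(2\ell_a+1-2m,\,0)\,\theta.$$
The intervals have the same midpoint relative to their periods, and
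$$|f_{a,m}-f_{a,m'}|\le2\theta|m-m'|,\qquad|f_{a,m}-f_a|\le(2m+1)\theta.\tag{10}$$
Thus $g_a$ is a pulse train whose duty cycle decreases slowly from about $f_a$ to $0$. For terms that are not fractional, set $g_a=0$ and $\ell_a=0$.

*3) Ticks that cancel the local error.* Let $n_a$ be the number of regular blocks counted in $\rho_a$, plus the signed number of ticks of $a$ from step 1, minus $\lfloor W_a\rfloor$. Let $\rho_a^\circ$ be the measure $\rho_a$ formed with the ticks chosen so far, minus $n_a\delta_0$. Put $R_a(t)=\rho_a^\circ((-\infty,t])$.

The regular blocks of $a$ come from at most $P$ residue classes of total density $w_a$. Their counting function therefore differs from $W_at$ by $O(P)$ on $[0,1]$. Together with step 1, this gives an integer $H=O(PT)$ that bounds all $|R_a|$ and $|n_a|$. By the choice of $n_a$,
$$R_a(t)=1_{\{t>0\}}\big(g_a(t)-f_a\big)-W_a\int_{-\infty}^t\beta\qquad\text{for }|t|\ge2T.\tag{11}$$

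Cut $[-3T,3T]$ into cells of length $1/\Gamma$, where $\Gamma=\lceil M^{1/3}\rceil$. On each cell, the function $(\zeta_TR_a+H)/(2H)$ has values in $[0,1]$. Take the interval whose length is the integral of this function over the cell and whose midpoint is its centroid. (Take the empty interval if the integral is $0$.) This interval lies in the cell, since the centroid is at least half the integral away from both ends.

Let $V_a$ equal $H$ on this interval and $-H$ on the rest of the cell. Outside $[-3T,3T]$ set $V_a=0$. Then $V_a$ is an integer-valued step function, and $\zeta_TR_a-V_a$ has vanishing moments of orders $0$ and $1$ on every cell.

The measure $-dV_a-n_a\delta_0$ is a sum of signed unit point masses, with $O(H)$ of them per cell. After reduction modulo $1$ and summation over all terms, each of the $\Gamma$ cells of the circle holds at most $\Delta_0=O(P^2T^2)$ points. An arc $A$ thus holds at most $\Delta_0\Gamma|A|+2\Delta_0$ points, and $\Delta_0\Gamma=o(M)$. Lemma IV.1 turns these points into ticks in $\mathcal C_3$, moving each by $O(\Delta_0/M)$.

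This completes the scheme. The positions of the ticks depend neither on the operands nor on the seeds.

### E. Error analysis

Let $\lambda=(1-\zeta_T)1_{\{t>0\}}$. This is a smooth function that equals $0$ for $t\le2T$ and $1$ for $t\ge3T$. We split
$$r_a=r_a^{(1)}+r_a^{(2)},\qquad r_a^{(2)}=\varphi'*\big(\lambda(g_a-f_a)\big).$$
Note that $r_a^{(2)}=0$ unless $a$ is fractional.

**Lemma IV.2.** *Uniformly in $t$, $\sum_{a,k}|r_a^{(1)}(t-k)|=O(M^{-1/2})$.*

*Proof:* If the points of step 3 had not been moved, we would have $r_a=\varphi'*(R_a-V_a)$. By (11), $r_a^{(1)}$ is therefore the sum of three parts.

The first part is $\varphi'*(\zeta_TR_a-V_a)$. Because of the two vanishing moments, one cell contributes $O(H\Gamma^{-3})$ after summation over $k$. There are $6T\Gamma$ cells per term, so the total is $O(PHT\Gamma^{-2})$.

The second part is the convolution of $\varphi'$ with $-(1-\zeta_T(t))W_a\int_{-\infty}^t\beta$. Since $\beta$ is a Schwartz function with integral $0$, this function has $L^1$ norm $O(MT^{-r})$ for every fixed $r$. The total is $O(1/M)$.

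The third part comes from moving at most $\Delta_0\Gamma$ points by $O(\Delta_0/M)$ each. Its total is $O(\Delta_0^2\Gamma/M)$.

All three totals are $O(P^4T^4M^{-2/3})=O(M^{-1/2})$. $\Box$

**Lemma IV.3.** *Uniformly in $a$ and $t$, $r_a^{(2)}(t)=O(\sigma/M)$. Moreover, $\sum_{a,k}|r_a^{(2)}(t-k)|=O(\sigma)$ uniformly in $t$.*

*Proof:* Fix a fractional $a$ and a time $t$. Let $m$ be the index of the period containing $t$, or $m=1$ if $t<0$. Let $g^*$ be the $1/K$-periodic function that agrees with $g_a$ on period $m$. Write
$$\lambda(g_a-f_a)=\lambda(g_a-g^*)+\lambda(g^*-f_{a,m})+\lambda(f_{a,m}-f_a).$$
We convolve each summand with $\varphi'$ and evaluate at $t$.

For the first summand, recall that the intervals have a common relative midpoint. By (10), the integral of $|g_a-g^*|$ over period $m'\ge1$ is at most $2\theta|m-m'|/K$. The decay of $\varphi'$ then gives a contribution of $O(\theta)$.

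For the second summand, let $p$ be any polynomial. The function $s\mapsto p(s)\varphi'(t-s)$ has spectrum in $(-K,K)$. It is therefore orthogonal to $g^*-f_{a,m}$, which has period $1/K$ and mean $0$. We may thus subtract from $\lambda$ its Taylor polynomial of degree $99$ at $t$. The remainder contributes $O(T^{-100})=O(1/M)$.

The third summand contributes $(f_{a,m}-f_a)(\varphi*\lambda')(t)$. The first factor is $O(\theta(1+|t|))$ by (10). The second is $O(1/(1+|t|))$, since $\lambda'=O(1/T)$ is supported in $[2T,3T]$.

This proves $r_a^{(2)}(t)=O(\theta)=O(\sigma/M)$.

The function $\lambda(g_a-f_a)$ is bounded by $1$ and is constant on each side of $[0,\ell_a+3T]$. Since $\int\varphi'=0$, at distance $u\ge T$ from this interval we have $r_a^{(2)}=O(u^{-102})=O(M^{-1}u^{-2})$. Hence
$$\sum_k|r_a^{(2)}(t-k)|=O\big(\theta(\ell_a+T)\big).$$
Summing over $a$ gives $O(\theta(M+PT))=O(\sigma)$. $\Box$

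*Proof of Theorem II.3:* By (9) and the two lemmas, $|\varepsilon_S(t)|=O(\sigma/M)$ for every value of the seeds. This is the second assertion.

For the first assertion, sort the fractional terms of $S$ into at most $(2J+2)^d$ classes according to the families of their digits. Within one class the signs $s_{k,a}$ are orthonormal, for the following reasons.

- Signs from different frames are independent. Each has mean $0$, because it contains a fine digit and the operands use independent seeds.
- Two different terms in the same frame use, for some operand, two different digits of one fine family. The product of these two digits has mean $0$ and is independent of the digits of the other operands.

The Cauchy–Schwarz inequality over the classes and Lemma IV.3 now give
$$E\Big(\sum_k\sum_{a\in A_S}s_{k,a}r_a^{(2)}(t-k)\Big)^2\le(2J+2)^d\sum_{a,k}r_a^{(2)}(t-k)^2=O(\sigma^2/M).$$
Together with (9) and Lemma IV.2, this shows that
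$$E\big(\varepsilon_S(t)^2\big)=O(\sigma^2/M^3)=O\big((\log N)^{2d-2}/N^3\big).\qquad\Box$$

## V. Dither rounding and dot products revisited

Ref. [4] also applies dither to the inputs of a $k$-bit multiplier. Our lower bound uses only the low rank and the integrality of the products, so it extends to this setting.

**Corollary V.1.** *Suppose that two separate encoders output values $X_{1,n},X_{2,n}\in\{0,\frac1m,\dots,1\}$, and let $Z_n=X_{1,n}X_{2,n}$ and $z=x_1x_2$. For every fixed filter,*
$$L=\Omega\Big(\frac{\log^2(mN)}{m^4N^3}\Big),$$
*with a constant independent of $m$.*

*Proof:* The kernel $m^2\Phi$ satisfies (2) with $m^2\Lambda$ in place of $\Lambda$. Lemma III.1 gives $\|\Phi\|_*\ge q\ln(m^2\Lambda)/(4\pi m^2)$. The rest of the proof of Theorem II.1 is unchanged. $\Box$

With $m=2^k-1$, this covers every rule for rounding the two inputs of a $k$-bit multiplier separately. It also covers multipliers that first average each one-bit stream over $m$ consecutive pulses. For fixed $m$, neither device improves the exponent $3$.

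In a sum of $q$ numbers, carrying the rounding error forward keeps the total error below $1/N$ however large $q$ is. Nothing similar is possible for a dot product of separately encoded vectors.

**Corollary V.2.** *Let $\mathbf x,\mathbf y$ be independent and uniform in $[0,1]^q$. Suppose that they are encoded separately, possibly with a shared seed, as $X,Y\in\{0,1\}^{qN}$. Then*
$$E\Big(\frac1N\sum_nX_nY_n-\langle\mathbf x,\mathbf y\rangle\Big)^2\ge\frac{q\ln^2N}{16\pi^2N^2(N+1)}.$$

*Proof:* Fix the seed. The kernel $\sum_nX_nY_n-N\langle\mathbf x,\mathbf y\rangle$ has rank at most $q(N+1)$ and satisfies (2) with $\Lambda=N$. Apply Lemma III.1 and the inequality $\|\cdot\|_2^2\ge\|\cdot\|_*^2/\mathrm{rank}$, and average over the seed. $\Box$

## VI. Conclusions

We considered separately encoded operands that are held or bandlimited and bounded away from $0$ and $1$, read through a fixed low-pass filter. For $N$ a power of two, the optimal worst-case MSE of an AND gate is $\Theta(\log^2N/N^3)$. This is below the $1/N^2$ limit of pulse counting, and only randomized encoders can reach it. High-order noise shaping cannot survive any memoryless circuit that combines two operands. The lower bounds do not cover circuits with feedback or decoders whose weights vary in time.

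The construction establishes the asymptotic rate and is not proposed as a hardware design. It looks $O(N^{1/100})$ frames ahead, remembers $O(N)$ frames, and has large constants. Its bias is included in the MSE bound, but we do not claim that the bias is zero. We also leave open the exact power of the logarithm for three or more operands, and for deterministic schemes.
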